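\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newcommand{\qed}{\hfill\rule{2mm}{2mm}\medskip}
\newcommand{\pf}{\noindent{\bf Proof:} }
\def\cL{\mathcal{L}}
\def\cF{\mathcal{F}}
\def\cX{\mathcal{X}}

\title{Linear time algorithms for ratio problems in clustering and imaging:\\
Normalized cut and ratio regions without enumerating seeds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A good segment of an image is weakly attached to the background and
strongly tied together inside. Hochbaum showed that two ratio
objectives expressing this, a variant of normalized cut and ratio
regions, can be minimized in polynomial time, with one parametric
minimum $s,t$-cut for each choice of seeds. We show that the minimum
over all bipartitions can be found in {\em linear} time. The algorithm
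is exact and deterministic, and takes $O(m)$ operations on any
connected graph with $n$ nodes, $m$ edges and nonnegative real weights.
Optimal solutions for all relative weightings of the numerator and the
denominator, and indeed the whole Pareto frontier, are found in
$O(m\log n)$ time, which is best possible on image grids. Both bounds
allow any set of pixels to be prescribed to the segment.

The algorithms compute no flows. They reduce the construction of the
extreme sets of a graph to recent linear time procedures for minimum
and near-minimum cuts. In particular we find all extreme sets in
deterministic $O(m\log n)$ time. The earlier near-linear algorithm for
that task is randomized, assumes polynomially bounded weights and has
further logarithmic factors.
\end{abstract}

\section{Introduction}

To segment an image is to separate an object from its background. The
pixels are the nodes of a graph, and an edge weight measures how alike
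two pixels are. A cut of small capacity gives two parts that are
dissimilar, but says nothing about the size or coherence of either
part. For this reason the capacity is commonly divided by a quantity
that grows with the selected segment \cite{SM,SGS,Cox}.

Hochbaum \cite{H08,H10} proved that two such ratios can be minimized in
polynomial time. In the {\em normalized cut} problem of \cite{H08} the
denominator is the similarity inside the segment, and in the {\em ratio
regions} problem it is the weight of the segment's pixels. In both one
must rule out the segment that consists of the entire image. This is
done in \cite{H08} by fixing one seed edge in the segment and one in
its complement. The main theorem there solves the seeded problem in the
time of a minimum $s,t$-cut by the push-relabel or pseudoflow
algorithm, and the unrestricted optimum is obtained by trying the
possible pairs of seeds.

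Here we find the unrestricted optimum in time proportional to the size
of the graph. For one more logarithmic factor we obtain a solution for
every relative weighting of the two objectives. To our knowledge
neither bound was available before, even by combining the newest cut
algorithms with standard methods for ratio problems; Table \ref{tab:1}
gives the comparison.

The starting point is that some optimal background is an {\em extreme
set} of the graph. We show that all extreme sets in a constant-factor
range of capacities can be found in linear time, once the smaller
capacities have been dealt with. We then show that one such range,
located by a constant number of minimum cuts, suffices for the ratio
problem. Apart from standard data structures, the one external
algorithm used for these results is the linear time minimum cut
procedure of Gholami, Hajiaghayi and Mittal \cite{GHM}, strengthened by
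Sun \cite{Sun}.

If a specified pixel is forced into the {\em background}, the problem
contains the minimum $s,t$-cut problem, and we claim no improvement for
that case. Section \ref{sec:seeds} explains this, and gives a
near-linear algorithm for the case where the background is only
required to contain some edge.

\section{Notation}

Let $G=(V,E)$ be a connected simple undirected graph with $n\geq 2$
nodes and $m$ edges. Each edge has weights $w_{ij}\geq 0$ and
$w'_{ij}\geq 0$, and each node has a weight $q_i\geq 0$. For disjoint
$X,Y\subseteq V$ let $C(X,Y)$ be the $w$-weight of the edges between
them. Put $\bar S=V\setminus S$, and call $c(S)=C(S,\bar S)$ the {\em
capacity} of $S$. The edges with both ends in $S$ form the set $E(S)$,
and $G[S]=(S,E(S))$. Cuts are measured with $w$ unless we say
otherwise. Every cut function satisfies
\begin{eqnarray}
c(X\cap Y)+c(X\cup Y)&\leq& c(X)+c(Y), \label{eq:sub}\\
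c(X\setminus Y)+c(Y\setminus X)&\leq& c(X)+c(Y). \label{eq:posi}
\end{eqnarray}

A family of sets is {\em laminar} if any two members are nested or
disjoint. Such a family contains at most $2n-2$ nonempty proper subsets
of $V$, and we store it as a rooted forest. Running times count
arithmetic operations and comparisons on weights, and word operations
on $O(\log n)$-bit indices.

\section{The ratio problems and earlier algorithms}

All the problems we treat are cases of
\[
\mbox{(R)}\qquad
\min\left\{\frac{c(S)}{D(S)}\ :\ A\subseteq S\subsetneq V,\ D(S)>0\right\},
\qquad D(S)=w'(E(S))+q(S).
\]
The set $S$ is the {\em segment} and $\bar S$ is the {\em background}.
The set $A$ of segment seeds is part of the input and may be empty. We
assume that (R) is feasible. The linearized problem, for a weighting
$\lambda\geq 0$, is
\[
\mbox{($\lambda$-R)}\qquad
\min\{c(S)-\lambda D(S)\ :\ A\subseteq S\subsetneq V,\ S\neq\emptyset\}.
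\]

\subsection{Normalized cut}

The objective of Shi and Malik \cite{SM} normalizes by both sides of
the cut and is NP-hard. The variant of Sharon et al.\ \cite{SGS}, which
is the subject of \cite{H08} and of this paper, is (R) with $w'=w$ and
$q=0$. As in \cite{H08}, we allow $w'$ to be unrelated to $w$. The
variant whose denominator is the total degree of the segment has $w'=0$
and $q_i=c(\{i\})$.

For each pair of seeds the algorithm of \cite{H08} takes $O(m^2\log m)$
time, using the parametric cut method of \cite{GGT}. Later work uses a
network on $O(n)$ nodes, for a bound of $O(mn\log (n^2/m))$ \cite{H13},
and gives an incremental procedure that is fast in practice
\cite{H24}. It is also remarked in \cite{H08} that for a fixed
$\lambda$ the seeds can be avoided with the algorithm of Hao and Orlin
\cite{HO}.

\subsection{Ratio regions}

The weighted ratio regions problem is (R) with $w'=0$. Cox, Rao and
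Zhong \cite{Cox} studied it on planar graphs, and \cite{H08} solves it
on general graphs. The method of \cite{H08} permits negative node
weights. Ours needs $q\geq 0$.

\subsection{Extreme sets}

A nonempty set $X\subsetneq V$ is {\em extreme} if $c(Y)>c(X)$ for
every nonempty $Y\subsetneq X$. These sets have been studied under the
name LS sets \cite{Law} and in connectivity augmentation
\cite{WN,NGM}. Nagamochi \cite{Nag} finds all of them in
$O(mn+n^2\log n)$ time. Cen, Li and Panigrahi \cite{CLP} give a Monte
Carlo algorithm that takes $m\log^{O(1)}n$ time for polynomially
bounded integer weights.

\subsection{Overview}

Table \ref{tab:1} lists the running times. We have not seen the three
middle rows stated for these ratio problems. They follow quickly from
the cited papers, by Lemma \ref{lem:dom} or by equation (\ref{eq:F})
below, so they are the proper benchmark.

\begin{table}[htb]
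\begin{center}\begin{footnotesize}
\begin{tabular}{|l|l|l|l|}\hline
{\bf Method}&{\bf Weights}&{\bf Problem (R)}&{\bf All $\lambda$}\\ \hline\hline
Parametric cut, per seed pair \cite{H08,H13}&real&$O(mn\log(n^2/m))$&same\\
Extreme sets by \cite{Nag}&real&$O(mn+n^2\log n)$&same\\
Extreme sets by \cite{CLP}, Monte Carlo&integer, $n^{O(1)}$&$m\log^{O(1)}n$&same\\
Binary search with \cite{GHM}&integer, $\leq M$&$O(m\log (nM))$&---\\ \hline
Theorems \ref{thm:main} and \ref{thm:param}&real&$O(m)$&$O(m\log n)$\\ \hline
\end{tabular}
\caption{Running times for the ratio problem and its linearization.}
\label{tab:1}
\end{footnotesize}\end{center}
\end{table}

\section{The solution approach}

\subsection{Extreme sets as backgrounds}

The two lemmas of this subsection are elementary and we claim no
novelty for them; compare \cite{Law,NGM}, and \cite{GS} for the
connection with minimization over families closed under taking subsets.

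\begin{lem}\label{lem:dom}
The extreme sets form a laminar family. Every nonempty $T\subsetneq V$
contains an extreme set $X$ with $c(X)\leq c(T)$.
\end{lem}
\pf If two extreme sets $X,Y$ intersect and neither contains the other,
then $c(X\setminus Y)>c(X)$ and $c(Y\setminus X)>c(Y)$, contrary to
(\ref{eq:posi}). For the second statement take an inclusion-minimal
nonempty $X\subseteq T$ with $c(X)\leq c(T)$. \qed

Replacing a background $T$ by this $X$ does not increase the numerator,
does not decrease the denominator, and keeps $A$ in the segment. Hence
(R), and ($\lambda$-R) for each $\lambda\geq 0$, has an optimal
solution whose background is extreme.

\begin{lem}\label{lem:split}
Let $X$ be extreme.
\begin{enumerate}
\item[(i)] If $X\subsetneq U\subseteq V$ and $(Z,U\setminus Z)$ is a
minimum cut of $G[U]$, then $X\subseteq Z$ or $X\subseteq U\setminus Z$.
\item[(ii)] If $\emptyset\neq Y\subsetneq X$, then
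$2C(Y,X\setminus Y)>c(Y)$.
\end{enumerate}
\end{lem}
\pf (i) Let $c_U$ be the cut function of $G[U]$, and suppose that $X$
meets both sides. Some node of $U$ is outside $X$, and we name the
sides so that it is outside $Z$. Then $X\cup Z\neq U$, so
$c_U(X\cup Z)\geq c_U(Z)$, and (\ref{eq:sub}) gives
$c_U(X\cap Z)\leq c_U(X)$. Also $C(X\cap Z,\bar U)\leq C(X,\bar U)$.
Adding, we get $c(X\cap Z)\leq c(X)$, although $X\cap Z$ is a nonempty
proper subset of $X$.

(ii) We have $2C(Y,X\setminus Y)=c(Y)+c(X\setminus Y)-c(X)$ and
$c(X\setminus Y)>c(X)$. \qed

\subsection{Circular orders for near-minimum cuts}

We use the following result, from two recent preprints, as a black box.

\begin{thm}[\cite{GHM,Sun}]\label{thm:orders}
There are a constant $\alpha>1$ and a deterministic algorithm that,
given an undirected multigraph with nonnegative real weights, does the
following in time linear in its number of nodes and edges. It finds a
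minimum cut. If the capacity $\kappa$ of this cut is positive, it also
finds $O(1)$ circular orders of the nodes such that, for every cut of
capacity at most $\alpha\kappa$, the sides of the cut are consecutive
in at least one of the orders.
\end{thm}

Theorems 2 and 4 of \cite{GHM} give this with $\alpha=1+10^{-9}$.
Theorem 1.4 of \cite{Sun} allows any fixed $\alpha<5/4$, with only two
orders when $\alpha<6/5$. Any one such rational constant will do.

Three obstacles separate this theorem from our goal. An order has
quadratically many intervals, and we must pick out the extreme sets
among them in linear time. The extreme sets we need may be far from
minimum cuts of $G$. Finally, the capacity of the optimal background is
not known in advance. The next section takes these in turn.

\section{The normalized cut algorithm}

In this section the {\em size} of a set $W\subseteq V$ is
$|W|+|E(W)|$. A procedure that works on $W$ is given $G[W]$ and the
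numbers $c(\{i\})$ for $i\in W$. These determine $c$ on all subsets of
$W$, because
\begin{equation}\label{eq:eval}
c(X)=\sum_{i\in X}c(\{i\})-2w(E(X)).
\end{equation}

\subsection{Selecting intervals from one order}

Number the nodes of $W$ as $1,\ldots,k$. In this subsection $[i,j]$
denotes the interval $\{i,\ldots,j\}$, and $f(i,j)=c([i,j])$. Define
\begin{eqnarray*}
\ell(j)&=&\min\{i\leq j:\ f(i,j)<f(i,j')\mbox{ for all } i\leq j'<j\},\\
r(i)&=&\max\{j\geq i:\ f(i,j)<f(i',j)\mbox{ for all } i<i'\leq j\}.
\end{eqnarray*}
So $[\ell(j),j]$ is the longest interval ending at $j$ that is cheaper
than all its proper prefixes, and $[i,r(i)]$ is the mirror notion. We
compute them by two sweeps over lists of differences. Such sweeps are
used in \cite[Section 3]{Sun} to find the intervals of minimum
capacity, or of capacity below a common threshold. Here each interval
is instead compared with its own prefixes or suffixes.

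\begin{lem}\label{lem:sweep}
The families $\{[\ell(j),j]:j\in W\}$ and $\{[i,r(i)]:i\in W\}$ are
each laminar, and can be computed in time linear in the size of $W$.
Every extreme set that is an interval belongs to one of them.
\end{lem}
\pf Let $[i,j]$ be extreme, and put $a=\ell(j)\leq i$ and
$b=r(i)\geq j$. If both inequalities are strict, then
$f(a,j)<f(a,i-1)$ and $f(i,b)<f(j+1,b)$. This contradicts
(\ref{eq:posi}) for the sets $[a,j]$ and $[i,b]$, and proves the last
statement. For the rest it suffices, by symmetry, to consider $\ell$.

For $i<j$ let $p_j(i)=f(i,j)-\min_{i\leq j'<j}f(i,j')$. Let $p_j(j)=0$
and $p_j^+(i)=\max\{p_j(i),0\}$. Then $\ell(j)$ is the least $i$ with
$p_j(i)<0$, or is $j$ if there is none. Since
$p_j^+(i)=f(i,j)-\min_{i\leq j'\leq j}f(i,j')$, we have
\begin{equation}\label{eq:rec}
p_j(i)=p_{j-1}^+(i)+c(\{j\})-2C([i,j-1],\{j\})\qquad (i<j).
\end{equation}
Call $i'\leq j$ {\em dominated at time $j$} if $p_j^+(i)\leq p_j^+(i')$
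for some $i<i'$. The amount added to $p_{j-1}^+(i)$ in (\ref{eq:rec})
is nondecreasing in $i$. By induction, such a pair therefore satisfies
$p_{j'}(i)\leq p_{j'}(i')$ for all $j'>j$. So $i'$ remains dominated,
and $i'\neq\ell(j')$ for all $j'>j$. As $p_j^+(\ell(j))=0$, the indices
$\ell(j)+1,\ldots,j$ are all dominated at time $j$. No later interval
of the family starts at one of them, and the family is laminar.

After time $j$ we keep a list $1=i_1<\cdots<i_s\leq j$ that includes
all undominated indices. The {\em value} of an entry $i$ is $p_j^+(i)$,
and values are nonincreasing along the list. With each entry we store a
number $\gamma$, equal to its value minus that of its successor; the
last entry stores its own value. To delete an entry other than the
first, we add its $\gamma$ to that of its predecessor. At time $1$ the
list has the single entry $1$, of value $0$, and $\ell(1)=1$. We pass
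from time $j-1$ to time $j$ as follows.
\begin{enumerate}
\item Add $c(\{j\})$ to $\gamma$ of the last entry. For each edge
joining $j$ to a node $u<j$ of $W$, subtract $2w_{uj}$ from $\gamma$ of
the largest entry that is at most $u$.
\item While an entry other than the last has $\gamma<0$, delete its
successor.
\item While there is a next-to-last entry and its value is negative,
delete the last entry.
\item If the last entry has negative value, report it as $\ell(j)$ and
raise its value to $0$. Otherwise report $\ell(j)=j$. Append $j$ with
value $0$.
\end{enumerate}
By (\ref{eq:rec}) the values after step 1 are $p_j(i)$. An entry
deleted in step 2 has an earlier entry of smaller value, and an entry
deleted in step 3 has an earlier entry of negative value. In both cases
it is dominated at time $j$ and is not $\ell(j)$. After step 3 the
values are nonincreasing and only the last can be negative. If
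$\ell(j)<j$, then $\ell(j)$ was undominated at time $j-1$, is still in
the list and has negative value. If $\ell(j)=j$, no value is negative.
So step 4 reports correctly, and it restores the invariant.

In step 2 only entries whose $\gamma$ was changed in step 1 need to be
examined, and each index is deleted at most once. The searches in step
1 are union-find queries on a path, where deleting $i$ unites the sets
of $i$ and $i-1$. They take linear time in total \cite{GT}. \qed

\subsection{Combining several orders}

The capacities of all members of a laminar family on $W$ can be
computed in time linear in the size of $W$. We assign each edge to the
smallest member containing both its ends, by a lowest common ancestor
query \cite{HT}, sum over subtrees, and apply (\ref{eq:eval}).

\begin{lem}\label{lem:filter}
Let $t\leq\infty$, and let $\cX$ be the family of extreme sets
$X\subseteq W$ with $c(X)<t$. Given $O(1)$ laminar families on $W$
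whose union contains $\cX$, the forest of $\cX$ can be computed in time
linear in the size of $W$.
\end{lem}
\pf Add $W$ and the singletons to each family, so that each is a tree
with $O(|W|)$ distinct members, and compute their capacities and
cardinalities. By Lemma \ref{lem:dom}, a member $X\neq V$ with $c(X)<t$
is extreme if and only if no member $Y$ of any of the trees has
$Y\subsetneq X$ and $c(Y)\leq c(X)$.

Consider each ordered pair $\cF,\cF'$ of the trees, allowing
$\cF=\cF'$. For $Y\in\cF'$ let $h(Y)$ be the smallest member of $\cF$
containing $Y$. If $Y$ is not a singleton, $h(Y)$ is the lowest common
ancestor of the sets $h(Y')$ over the children $Y'$ of $Y$. So all of
these are found in $O(|W|)$ time. Comparing cardinalities shows whether
$h(Y)=Y$. This identifies duplicates, and gives the smallest member of
$\cF$ that properly contains $Y$, if there is one. Write $c(Y)$ at that
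member. Taking minima over subtrees of $\cF$ now carries out the test
for all $X\in\cF$.

A pass down each tree finds, for every member, its lowest ancestor that
belongs to $\cX$. The parent of $Y\in\cX$ in the forest of $\cX$ is
then the smallest of $O(1)$ candidates, one from each tree. The
smallest member of $\cX$ containing a given node is found in the same
way. \qed

\subsection{Raising the threshold}

A {\em state} consists of a partition of $V$ into {\em pieces} and a
laminar family $\cL$ of {\em recorded} sets. Every piece is recorded,
and every recorded set is a union of pieces. For $\tau>0$ the state is
{\em $\tau$-valid} if
\begin{enumerate}
\item[(a)] every nonempty proper subset of a piece has capacity at
least $\tau$, and
\item[(b)] every extreme set is recorded or is contained in a piece.
\end{enumerate}
In a $\tau$-valid state all extreme sets of capacity below $\tau$ are
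recorded.

The plan of raising $\tau$ by a constant factor, and continuing in the
classes formed by the newly found extreme sets, is due to Cen, Li and
Panigrahi \cite{CLP}. Its difficulty is that a piece $U$ may itself
have capacity well below $\tau$. When $\bar U$ is shrunk to one node,
the sets sought are then not near-minimum cuts, and Theorem
\ref{thm:orders} does not reach them. In \cite{CLP} this is handled by
sampling and by packing trees that need not span. We remove the
difficulty with Lemma \ref{lem:split}(i), by first splitting $U$ along
one minimum cut.

\medskip\noindent{\bf Procedure} {\sc Refine}$(U,\tau)$.
\begin{enumerate}
\item If $|U|=1$, or the minimum cut of $G[U]$ is at least
$\alpha\tau$, leave $U$ as it is and stop. Otherwise record both sides
of a minimum cut of $G[U]$, and perform steps 2 and 3 for each side $W$.
\item Find and record the family $\cX$ of extreme sets $X\subseteq W$
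with $c(X)<\alpha\tau$.
\item Put two nodes of $W$ in the same class if they lie in the same
members of $\cX$. Record the classes and make them the new pieces.
\end{enumerate}

\begin{lem}\label{lem:refine}
Applying {\sc Refine} to every piece of a $\tau$-valid state gives an
$\alpha\tau$-valid state. The time for a piece is linear in its size.
\end{lem}
\pf The recorded sets remain laminar, since $\cX$ is laminar and its
members are unions of classes. A piece left unchanged in step 1
satisfies (a) at $\alpha\tau$. Suppose that a nonempty proper subset of
a class has capacity below $\alpha\tau$. By Lemma \ref{lem:dom} it
contains a member of $\cX$, which then separates two nodes of the
class. This is impossible, so (a) holds.

For (b), let $X\subsetneq U$ be extreme, where $U$ is split in step 1.
By Lemma \ref{lem:split}(i), $X$ lies in one side $W$. If
$c(X)<\alpha\tau$, it is recorded. Otherwise no member of $\cX$ is a
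subset of $X$, because those members have smaller capacity. By
laminarity each of them contains $X$ or is disjoint from it, so $X$
lies in one class.

Step 1 takes linear time by Theorem \ref{thm:orders}, and step 3 is
read off the forest of $\cX$. For step 2, shrink $\bar W$ to a node
$o$. Each cut of the resulting graph has capacity $c(Y)$ for some
nonempty $Y\subseteq W$. Since $W\neq U$, the set $Y$ is a proper
subset of $U$ even when $Y=W$. So the minimum cut of this graph is at
least $\tau$. Compute the orders of Theorem \ref{thm:orders} and open
each at $o$. Every member of $\cX$ is an interval in one of the
resulting linear orders. Lemma \ref{lem:sweep} gives $O(1)$ laminar
families that together contain $\cX$, and Lemma \ref{lem:filter}
extracts $\cX$. \qed

\subsection{Locating the capacity of the optimal cut}

Shrink a nonempty seed set $A$ to one node of weight $D(A)$, adding up
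the weights of parallel edges. This does not change (R), so we may
assume $|A|\leq 1$. We may also assume $n\geq 4$, since smaller
instances are solved by inspection.

We take three steps of the greedy splitting rule of Saran and Vazirani
\cite{SV}. Start with the partition $\{V\}$. In each step compute a
minimum cut of $G[P]$ for every part $P$ with $|P|\geq 2$, and split
one part along the cheapest of these cuts. Let $V_1,\ldots,V_4$ be the
final parts, and let $\theta$ be the largest capacity, in its induced
subgraph, of the three cuts used. All this takes $O(m)$ time.

\begin{lem}\label{lem:window}
Every optimal solution $S$ of {\rm (R)} has $c(S)\leq 6\theta$. If
$\theta=0$, one of $V_1,\ldots,V_4$ is an optimal background. If
$\theta>0$, a $\theta$-valid state can be found in $O(m)$ time.
\end{lem}
\pf Number the parts so that $A\subseteq V_4$, and let $\lambda^*$ be
the optimal ratio. For $i\leq 3$ we have
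$c(V_i)\geq\lambda^*D(\bar V_i)$, since either $\bar V_i$ is feasible
or $D(\bar V_i)=0$. An edge or a node meets at most two of
$V_1,V_2,V_3$, so $\sum_{i\leq 3}D(\bar V_i)\geq D(V)$. The edges
between different parts have total weight at most $3\theta$, and each
is counted at most twice in $\sum_{i\leq3}c(V_i)$. Hence
\[
c(S)=\lambda^*D(S)\leq\lambda^*D(V)\leq\lambda^*\sum_{i\leq 3}D(\bar V_i)
\leq\sum_{i\leq 3}c(V_i)\leq 6\theta .
\]
Some $i\leq 3$ has $D(\bar V_i)>0$. If $\theta=0$, this $\bar V_i$ has
ratio zero.

If $\theta>0$, take as pieces the parts present just before a split of
capacity $\theta$, and record all the parts seen up to that moment. By
the greedy rule, every cut of the subgraph induced by a piece has
capacity at least $\theta$, which gives (a). Property (b) holds for the
partition $\{V\}$, and each split preserves it by Lemma
\ref{lem:split}(i). \qed

\begin{thm}\label{thm:main}
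Problem {\rm (R)} is solvable by a deterministic algorithm in $O(m)$
time, for arbitrary nonnegative real weights and any set $A$ of segment
seeds. In particular, the normalized cut and weighted ratio regions
problems are solvable in linear time.
\end{thm}
\pf If $\theta=0$, compare the four backgrounds $V_i$. Otherwise start
from the $\theta$-valid state of Lemma \ref{lem:window} and apply Lemma
\ref{lem:refine} $k$ times, where $k$ is a constant with $\alpha^k>6$.
(For $\alpha=9/8$ one can take $k=16$.) The pieces are disjoint, so
each application takes $O(m)$ time. Now $\cL$ contains every extreme
set of capacity at most $6\theta$. By Lemmas \ref{lem:dom} and
\ref{lem:window}, one of these is an optimal background.

Let $d'_i$ be the $w'$-weight of the edges at node $i$. Then
\[
D(\bar X)=D(V)-\sum_{i\in X}(q_i+d'_i)+w'(E(X)).
\]
So $D(\bar X)$, like $c(X)$, is computed for all $X\in\cL$ in $O(m)$
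time. We return the best feasible $\bar X$. \qed

\noindent{\bf Remark:} For $|A|\leq 1$ the candidate family is built
from $w$ alone. The same list of at most $2n-2$ backgrounds thus
contains an optimum for every choice of $w'$, $q$ and a single seed.

\section{A parametric procedure for all weightings}

To solve ($\lambda$-R) for every $\lambda$ we find the extreme sets of
all capacities. With real weights the threshold may have to be raised
many times. We arrange that each edge takes part in only $O(\log n)$ of
these rounds. The device, a window of weights defined by a maximum
spanning forest, is borrowed from Bencz\'ur and Karger \cite{BK}.

Ignore the edges with $w_e=0$. A {\em $t$-block} is a connected
component of the graph on $V$ formed by the edges of weight at least
$t$. For an edge $e$, let $\beta_e$ be the largest $t$ for which the
ends of $e$ lie in one $t$-block. Call an edge {\em inner} if its ends
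lie in one piece. Besides (a) and (b) we maintain
\begin{enumerate}
\item[(c)] every piece is a union of $\tau$-blocks, and is connected by
its inner edges of weight at least $\tau/(2m)$.
\end{enumerate}
Initially $\tau$ is the least positive edge weight and the pieces are
the $\tau$-blocks. (If there is no positive weight, the extreme sets
are the singletons.) Then (a) and (c) are clear, and (b) follows from
Lemma \ref{lem:split}(ii). As long as there is an inner edge, we
perform the following round.
\begin{enumerate}
\item Let $\beta$ be the least $\beta_e$ of an inner edge. If
$\beta>\tau$, set $\tau=\beta$.
\item Put $\tau'=\alpha\tau$, and call an inner edge {\em active} if
$\beta_e<\tau'$. Apply {\sc Refine}$(U,\tau)$ to each piece $U$ that
has an active edge.
\item Replace each piece $P$ resulting from these calls by the
connected components of the edges of $G[P]$ of weight at least
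$\tau'/(2m)$, and record them. Set $\tau=\tau'$.
\end{enumerate}

\begin{thm}\label{thm:extreme}
All extreme sets of a graph with nonnegative real weights can be found
by a deterministic algorithm in $O(m\log n)$ time.
\end{thm}
\pf {\em Invariants.} Suppose that step 1 raises $\tau$ to $\beta$.
Each piece is connected and its edges have $\beta_e\geq\beta$, so it
lies in one $\beta$-block. It is also a union of $\beta$-blocks, by
(c). Thus it is a $\beta$-block, and (a) and (c) hold at $\beta$. For
the same reason, a piece without an active edge is a single
$\tau'$-block, and satisfies (a) and (c) at $\tau'$ with no work.

For the other pieces, Lemma \ref{lem:refine} gives (a) and (b) at
$\tau'$ after step 2. {\sc Refine} divides $U$ only along a cut of
$G[U]$, and along cuts of $G$, of capacity below $\tau'$. None of these
splits a $\tau'$-block, and neither does step 3. So (c) holds after
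step 3, and (a) is clearly preserved. To check (b), let $X\subseteq P$
be extreme and let $\emptyset\neq Y\subsetneq X$. By Lemma
\ref{lem:split}(ii) and (a), $C(Y,X\setminus Y)>\tau'/2$. Some edge
between $Y$ and $X\setminus Y$ therefore has weight above $\tau'/(2m)$.
As $Y$ was arbitrary, $X$ lies in one of the components of step 3.

{\em Number of active edges.} By (c), an edge that is active at
threshold $\tau$ satisfies
\[
\tau/(2m)\leq\beta_e<\alpha\tau .
\]
The threshold grows by a factor of at least $\alpha$ per round, so each
edge is active in $O(\log m)=O(\log n)$ rounds. Step 1 ensures that
every round has an active edge. Thus the process ends, and the numbers
of active edges in all rounds sum to $O(m\log n)$.

{\em Cost of a round.} We run steps 2 and 3 with each $\tau'$-block
shrunk to one node. This is legitimate for the following reasons. The
cuts of $G[U]$ of capacity below $\tau'$ split no block, so step 1 of
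{\sc Refine} is carried out correctly. If $c(X)<\tau'$, then $X$ and
all its subsets of capacity at most $c(X)$ are unions of blocks, so
$\cX$ is unchanged. The components in step 3 of the round are unchanged
because each block is connected by edges of weight at least $\tau'$.
After shrinking, the edges inside $U$ are exactly its active edges, and
they connect its blocks. So the round takes time linear in the number
of active edges, provided that we know these edges, the blocks of their
ends, and the capacities and pieces of those blocks.

{\em Bookkeeping.} Run Kruskal's algorithm once, in order of decreasing
weight. Its merges form a binary forest whose sets include all blocks
of all levels. Lowest common ancestor queries in this forest give all
$\beta_e$ and the capacities of all its sets. Sort the edges by
$\beta_e$. As $\tau'$ grows, undo the merges of weight below $\tau'$ in
reverse order. When a merge is undone, relabel the nodes of the smaller
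half, and let both halves inherit the pointer to their piece. All this
costs $O(m\log n)$. The active edges of a round are those of the
previous round that are still inner, together with the next edges in
the sorted list, up to $\tau'$. The latter are inner by (c). The value
$\beta$ is obtained from the same two lists.

At the end there is no inner edge, so by (c) the pieces are singletons.
By (b) every extreme set is recorded, and Lemma \ref{lem:filter} with
$t=\infty$ removes the other recorded sets. \qed

A pair $(c(S),D(S))$, with $S$ feasible for ($\lambda$-R), is {\em
Pareto optimal} if no feasible segment has a smaller $c$ and no smaller
$D$, or a larger $D$ and no larger $c$.

\begin{thm}\label{thm:param}
There are at most $2n-2$ Pareto optimal pairs. A deterministic
algorithm finds in $O(m\log n)$ time a solution for each of them, and
the sequence of optimal solutions of {\rm ($\lambda$-R)} for all
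$\lambda\geq0$ with its breakpoints. Each solution is given by its
background, as a member of one laminar family.
\end{thm}
\pf By Lemma \ref{lem:dom}, every Pareto optimal pair is attained with
an extreme background disjoint from $A$. Compute the extreme sets by
Theorem \ref{thm:extreme}, keep those disjoint from $A$, and evaluate
$c(X)$ and $D(\bar X)$ as in Theorem \ref{thm:main}. After sorting
these at most $2n-2$ pairs, one scan finds the Pareto optimal ones.
Another finds the lower envelope of the lines
$c(X)-\lambda D(\bar X)$. \qed

Apart from the evaluation of $D$, this proof uses only that $D$ is
nondecreasing under inclusion. For any such denominator, the ratio and
all the weightings are therefore solved in $O(m\log n)$ time plus at
most $2n-2$ evaluations.

\medskip\noindent{\bf Remark:} The logarithm in Theorem \ref{thm:param}
cannot be removed for subgraphs of a grid. Given distinct
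$x_1,\ldots,x_k\in(1,2)$, take a path of $k$ nodes of weight $1$ with
edges of weight $2$. To its $i$th node attach a leaf of weight $1/x_i$
by an edge of weight $x_i$. Let $w'=0$ and $A=\emptyset$. A background
that contains a path node is dominated by the leaf with the least
$x_i$, and a set of several leaves is dominated by any one of them. The
$i$th leaf has objective value $x_i+\lambda/x_i-\lambda D(V)$, so it is
the unique optimal background at $\lambda=x_i^2$. The sequence of
optimal solutions thus sorts the $x_i$, which needs $\Omega(n\log n)$
steps in any decision tree of bounded branching.

\section{Brief remarks about seeds in the background}\label{sec:seeds}

A prescribed background seed changes the nature of the problem. Take an
undirected minimum $s,t$-cut instance and attach a new node $s'$ to
$s$. Let $w'_{ss'}=1$, and let all other $w'$ and all $q$ be zero. If
$t$ is forced into the background, the feasible segments are those that
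contain $s$ and $s'$ but not $t$, and the ratio is the cut capacity. A
linear bound in this case would give a linear time minimum $s,t$-cut
algorithm.

The graph construction in \cite{H08} puts both ends of the second seed
edge in the background. Trying all seed pairs in that construction
therefore optimizes over the backgrounds that contain an edge. For this
restriction too the enumeration can be avoided, though our bound is
weaker than that of Theorem \ref{thm:main}.

We use two further results. The isolating cut lemma of Li and Panigrahi
\cite{LP} takes a set of terminals in an undirected graph. For every
terminal it finds a set of least capacity that contains it and no other
terminal, using in all $O(\log n)$ maximum flows on graphs of size
$O(m)$ and $O(m\log n)$ other work. By \cite[Corollary 5.1]{Flow}, a
maximum flow with integer capacities at most $M$ takes
$m\log^{O(1)}(nM)$ expected time.

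\begin{thm}\label{thm:edge}
Let $A=\emptyset$ and let all weights be integers at most $M$. Problem
{\rm (R)} with the added constraint $E(\bar S)\neq\emptyset$ is
solvable, with high probability, in $m\log^{O(1)}(nM)$ expected time.
\end{thm}
\pf Fix $\lambda>0$. Give each $e\in E$ the weight
$u_e=w_e+\lambda w'_e/2$, and join each node $i$ to a new node $o$ with
weight $\lambda(q_i+d'_i/2)$. The cut function $F$ of this graph
satisfies, for $T\subseteq V$,
\begin{equation}\label{eq:F}
F(T)=c(T)-\lambda D(\bar T)+\lambda D(V).
\end{equation}
So a ratio below $\lambda$ exists exactly when some $T\subseteq V$ with
$E(T)\neq\emptyset$ has $F(T)<\lambda D(V)$. Distinct ratios differ by
at least $1/D(V)^2$ and none exceeds $w(E)$. A binary search thus
finishes after $O(\log(nM))$ values of $\lambda$, and for each of them
the weights scale to integers of $O(\log(nM))$ bits. It remains to
minimize $F$ over the sets that contain an edge of $E$. Let $T$ be an
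inclusion-minimal minimizer. We run one procedure for each of two cases
and keep the best set found.

Suppose first that $E(T\setminus\{x\})=\emptyset$ for some $x\in T$.
Then
\[
F(T)=F(\{x\})+\sum_{v\in T\setminus\{x\}}\bigl(F(\{v\})-2u_{xv}\bigr),
\]
where $u_{xv}=0$ for nonadjacent nodes, whose terms are therefore
nonnegative. For any other set containing $x$, the same expression is
an upper bound on $F$. For each $x$ we minimize the expression over the
nonempty sets of neighbors of $x$ in $G$. To do so, take all negative
terms, or the least term if none is negative. In $O(m)$ time the best
$x$ gives a set that contains an edge and has value at most $F(T)$.

Otherwise minimality gives $F(T\setminus\{v\})>F(T)$ for all $v\in T$.
That is, each $v\in T$ has more weight to the rest of $T$ than to the
outside. Summing over $v$ gives $2L>F(T)$, where $L=u(E(T))$. So the
edges of $E$ that meet $T$ weigh less than $3L$ in total. Try the
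$O(\log(nM))$ powers of two $B$ in the range of possible values of $L$;
one has $L\leq B<2L$. Sample each $e\in E$ independently with
probability $\min\{1,u_e/(6B)\}$. For the right $B$, the probabilities
of the edges meeting $T$ sum to less than $1/2$, and those of $E(T)$
sum to more than $1/12$. With probability at least $1/24$, therefore,
exactly one sampled edge meets $T$, and it lies in $E(T)$.

Shrink each connected component formed by the sampled edges to a
terminal, add the terminal $o$, and compute the isolating cuts. The set
found for any terminal other than $o$ contains an edge of $E$ and
avoids $o$. In the event above $T$ isolates one terminal, so one of
these sets has value at most $F(T)$. Repeating $O(\log(nM))$ times for
each $B$ makes the whole search correct with high probability. \qed

\section{An example}

Consider the path $1,2,3,4$ with edge weights $5,4,6$, node weights
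$3,5,8,1$, and $w'=0$. Its extreme sets are the four singletons,
$\{1,2\}$ and $\{3,4\}$. The optimal background for the ratio is
$\{1\}$, with value $5/14$, whereas the better side of the minimum cut
gives $4/9$. For ($\lambda$-R) the optimal background is $\{1,2\}$ when
$\lambda\leq 1/5$, then $\{1\}$ up to $\lambda=1/2$, and then $\{4\}$.
These solutions are not nested, so no single seeded parametric cut
produces all three. The laminar family takes the place of the nested
sequence of \cite{H08}.

We have not implemented the algorithms. Their constant factors include
those of Theorem \ref{thm:orders}, and we make no claim about speed in
practice.

\end{document}
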